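# Sharp Risk Bounds for Physics-Informed Regression on Affine Varieties

Claude

*Autonomous unpublished manuscript*

## Abstract

Imposing a differential equation on a linear model confines its weights to an affine variety. Koshizuka and Sato (2025) bounded the squared error of the resulting estimator in terms of the dimension $d_{\mathcal V}$ of the variety and a topological parameter $\beta$. Their bound decays as $n^{-1/2}$, grows with the number of parameters, and assumes that the estimator is stable. We remove the stability assumption and prove a bound of order $1/n$ that does not involve the number of parameters. After normalization, the error at confidence $1-\delta$ is at most four times the upper $\delta/\beta$-quantile of a chi-square variable with $d_{\mathcal V}+1$ degrees of freedom. This is attained up to a constant factor in $\delta$, so the leading constant is exact in every regime. We also determine the worst-case minimax risk over all estimators, including its leading constant when $\log\beta\gg d_{\mathcal V}$. The proofs replace covering numbers by a new inequality, which bounds the tail of a Gaussian supremum by counting the connected components of random linear sections.

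## 1 Introduction

Physics-informed machine learning combines observations with knowledge of the governing equations (Raissi et al., 2019; Karniadakis et al., 2021). Suppose that the model is linear in $d$ weights and that a polynomial differential equation is tested against finitely many trial functions. The admissible weights then form a real affine variety $\mathcal V$, and least squares on this variety is called physics-informed linear regression (PILR). The formulation covers collocation and variational methods for both linear and nonlinear equations.

Koshizuka and Sato (2025, Theorem 3.5) bounded the squared error of PILR on a $(\beta,d_{\mathcal V})$-regular variety, with probability $1-\delta$, by
$$
C\eta^{-1}\sigma M\Gamma R\left(\sqrt{\frac{d_{\mathcal V}\log (d_{\mathcal V}d)}{n}}+\sqrt{\frac{\log 2\beta}{n}}+2\sqrt{\frac{\log(2/\delta)}{n}}\right).\tag{1}
$$
Here $\sigma$ is the noise level, $\eta$ is a lower eigenvalue bound for the design, $M$ and $R$ bound the features and the weights, and $\Gamma$ controls an assumed Lipschitz constant of the estimator. That assumption is restrictive, because projection onto a nonconvex variety is discontinuous. The eigenvalue condition forces $n\ge d$, and no lower bound accompanies (1).

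In this paper we replace (1) by
$$
\frac{4\sigma^2}{\eta n}\,q_{d_{\mathcal V}+1}(\delta/\beta),
$$
where $q_\kappa(p)$ is the upper $p$-quantile of $\chi^2_\kappa$. The corresponding prediction bound holds for every design and allows misspecification. We show that the bound is sharp for PILR. Over all estimators, the worst-case minimax risk has order $\sigma^2(d_{\mathcal V}+\log\beta)/(\eta n)$. When $\log\beta$ dominates, its leading constant is $2$, whereas that of PILR is $8$. All our upper bounds follow from one geometric inequality, which needs no smoothness, reach or convexity.

## 2 Related Work

For linear equations, rates for physics-informed estimators were obtained by Doumèche et al. (2024) and Brogat-Motte et al. (2026). Doumèche (2026) and Gogolashvili (2026) proved minimax rates, including the parametric rate when the solution space is finite-dimensional. For nonlinear constraints, the closest work is that of Koshizuka and Sato (2025), whose setting we adopt. They use the regular sets and the covering bound of Zhang and Kileel (2023). Counting the components of sections goes back to Vitushkin (see Yomdin and Comte, 2004), and tube bounds for varieties were proved by Lotz (2015) and Basu and Lerario (2021). Localizing a covering argument is the standard route to fast rates. With the bound of Zhang and Kileel it retains a term $d_{\mathcal V}\log d$, and chaining loses constant factors in any case.

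Our geometric inequality belongs to the tube method of Hotelling (1939) and Weyl (1939). For curves, the tube formula is an upper bound at every level (Naiman, 1986), and Johnstone and Siegmund (1989) gave a proof by upcrossings. For convex cones, the Gaussian supremum is an exact chi mixture (McCoy and Tropp, 2014). For general sets, the expected Euler characteristic gives a high-level approximation under regularity conditions (Adler and Taylor, 2007). We show that replacing the Euler characteristics of sections by their numbers of components gives an upper bound at every level. Counting crossings within a plane spanned by two Gaussian vectors also appears in Kane (2011). On the statistical side, we use normalized maximum likelihood (Shtarkov, 1987), its link with the Wills functional (Mourtada, 2023), the I-MMSE identity (Guo et al., 2005), and Q-aggregation (Dai et al., 2012).

## 3 Minimax Risk Analysis

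Section 3.1 fixes the model, Section 3.2 states the main bound, and Section 3.3 establishes its optimality. Appendix A lists the notation.

### 3.1 Problem Setup

We observe $y_i=f^*(x_i)+\varepsilon_i$ for $i=1,\dots,n$, with independent noise $\varepsilon_i\sim\mathcal N(0,\sigma^2)$. All probabilities are conditional on the inputs. For a basis $\mathcal B=\{\phi_j\}_{j=1}^d$, let $f_w=w^\top\phi$ and $\Phi_{ij}=\phi_j(x_i)$. We write $|\cdot|$ for the Euclidean norm and $\|f\|_n^2=n^{-1}\sum_i f(x_i)^2$.

**PILR setup.** An operator $\mathscr D$ and a finite family $\mathcal T$ of trial functions and measures define
$$
\mathcal V=\Big\{w\in\mathbb R^d:\int \mathscr D[f_w]\,\psi\,d\mu=0\ \text{ for all }(\psi,\mu)\in\mathcal T\Big\}.
$$
The equations are assumed polynomial in $w$, and $\mathcal V_R=\{w\in\mathcal V:|w|\le R\}$ is assumed nonempty. The PILR estimator $\hat w$ is any minimizer of $|y-\Phi w|^2$ over $\mathcal V_R$.

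**Well-specified model.** The model is well specified if $y=\Phi w^*+\varepsilon$ with $w^*\in\mathcal V_R$. This is the case treated in the proof of (1).

### 3.2 Main Theorem

**Definition 3.1 (Regular set; Zhang and Kileel, 2023).** A semialgebraic set $S\subset\mathbb R^d$ is $(\beta,k)$-regular if, for $0\le j\le k$, almost every affine subspace of codimension $j$ meets $S$ in at most $\beta$ connected components, and, for $j>k$, almost every such subspace misses $S$.

**Assumption 3.2 (Restricted eigenvalue).** There is $\eta>0$ such that $|\Phi(w-w')|^2\ge\eta n|w-w'|^2$ for all $w,w'\in\mathcal V_R$.

**Assumption 3.3 (Bounded features).** $|\phi(x_i)|\le M$ for all $i$.

Assumption 3.2 involves only differences of admissible weights, so it can hold with $n<d$.

**Theorem 3.4 (Sharp Risk Bound).** *Suppose that $\mathcal V$ or $\mathcal V_R$ is $(\beta,d_{\mathcal V})$-regular. Let $\kappa=d_{\mathcal V}+1$ and $\delta\in(0,1)$. Each of the following holds with probability at least $1-\delta$.*

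*(i) For any design and any $f^*$,*
$$
\|f_{\hat w}-f^*\|_n\le\min_{w\in\mathcal V_R}\|f_w-f^*\|_n+2\sigma\sqrt{\frac{q_\kappa(\delta/\beta)}{n}}.
$$

*(ii) In the well-specified model, under Assumption 3.2,*
$$
|\hat w-w^*|^2\le\frac{4\sigma^2}{\eta n}\,q_\kappa(\delta/\beta)\le\frac{4\sigma^2}{\eta n}\left(\sqrt{d_{\mathcal V}+1}+\sqrt{2\log\frac\beta\delta}\right)^2.\tag{2}
$$

*(iii) Let $\hat w(w^*)$ be the estimator computed from $\Phi w^*+\varepsilon$, with the same noise for every $w^*$. Under Assumptions 3.2 and 3.3,*
$$
\sup_{w^*\in\mathcal V_R}|\hat w(w^*)-w^*|^2\le\frac{8\sigma^2}{\eta n}\left(\kappa+\kappa\log\Big(1+\frac{nM^2R^2}{2\kappa\sigma^2}\Big)+\log\frac{\beta^2}{\delta}\right).
$$
*On the same event, this supremum is at most $14\,\eta^{-1}\sigma MR\sqrt{(\kappa+\log(\beta^2/\delta))/n}$.*

*Proof Sketch.* The error of least squares is at most twice the largest correlation between the noise and a direction from the target to the model. Section 4 bounds the tail of this correlation by $\beta$ times a chi tail, which gives (i) and (ii). For (iii), a second Gaussian vector decouples the target from the estimate. The complete proof is in Appendix D. ∎

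Part (ii) holds for each $w^*$, which is the usual meaning of a high-probability minimax bound. It contains none of $d$, $M$, $R$ and $\Gamma$. One may also read (1) with the maximum over $w^*$ inside the probability. Part (iii) gives the rate $\log n/n$ under that reading, and its last assertion implies (1) with $\Gamma$ and $\log(d_{\mathcal V}d)$ deleted.

**On the Role of $\beta$.** In (2), $\beta$ only divides the failure probability. However curved or singular the variety is, it costs no more than a union bound over $\beta$ linear models of dimension $d_{\mathcal V}+1$.

**Effect of Basis Misspecification.** Part (i) separates the approximation error from the estimation error, with coefficient one on the former. The estimation term does not grow with the misspecification.

**Linear Operators.** If $\mathscr D$ is linear, then $\beta=1$ and (2) has the classical order $d_{\mathcal V}/n$. Convexity makes the factor $4$ unnecessary in that case. We show next that it is necessary as soon as $\beta\ge2$.

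### 3.3 Lower Bounds and the Minimax Risk

**Proposition 3.5 (Sharpness for PILR).** *Let $d_{\mathcal V}\ge1$, $\beta\ge2$ and $p\in(0,1)$. There is a well-specified problem with a $(\beta,d_{\mathcal V})$-regular variety and $\Phi^\top\Phi=\eta nI$ such that*
$$
\Pr\Big(|\hat w-w^*|^2=\frac{4\sigma^2}{\eta n}\,q_\kappa(p)\Big)=1-(1-p)^{\lfloor\beta/2\rfloor}.
$$
*For even $\beta$, $\delta\le1/4$ and $p=4\delta/\beta$, this probability exceeds $\delta$, and $\sqrt{q_\kappa(p)}\ge\sqrt{q_\kappa(\delta/\beta)}-2$.*

For these parameters, the ratio of the first bound in (2) to the best possible bound therefore tends to one whenever $d_{\mathcal V}+\log(\beta/\delta)\to\infty$. No relation between the two terms is required.

We now allow arbitrary estimators $\tilde w$. Define
$$
\mathfrak R(d_{\mathcal V},\beta)=\sup\ \frac{\eta n}{\sigma^2}\,\inf_{\tilde w}\sup_{w^*\in\mathcal V_R}\mathbb E|\tilde w-w^*|^2,
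$$
where the outer supremum runs over all well-specified problems with a $(\beta,d_{\mathcal V})$-regular variety and $\Phi^\top\Phi\succeq\eta nI$.

**Theorem 3.6 (Worst-Case Minimax Risk).** *Let $d_{\mathcal V},\beta\ge1$ be integers and $L=\log\beta$. Then*
$$
d_{\mathcal V}\le\mathfrak R(d_{\mathcal V},\beta)\le 2L+\kappa\log(1+L/\kappa)+4\kappa .
$$
*Moreover, with a universal implied constant,*
$$
\mathfrak R(d_{\mathcal V},\beta)=2L+d_{\mathcal V}\log\Big(1+\frac{L}{d_{\mathcal V}}\Big)+O\Big(d_{\mathcal V}+\sqrt{L\log(2+L)}\Big).
$$

In particular, $\mathfrak R\asymp d_{\mathcal V}+L$. Integrating (2) over $\delta$ and using Jensen's inequality bounds the normalized risk of PILR by $4(\sqrt\kappa+\sqrt{2L+2})^2$, so PILR attains this order.

If $L/d_{\mathcal V}\to\infty$, then $\mathfrak R=(2+o(1))L$. The worst normalized risk of PILR is then $(8+o(1))L$. The lower bound follows from Proposition 3.5 with $p=L/\beta$, since $q_\kappa(p)\ge q_2(p)=2\log(1/p)$. Thus PILR loses exactly a factor of four in this regime. An explicit estimator halves the constant of PILR in every regime.

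**Proposition 3.7 (Aggregation).** *Let $\hat\pi$ minimize*
$$
\frac12\Big|y-\Phi\int w\,d\pi\Big|^2+\frac12\int|y-\Phi w|^2\,d\pi
$$
*over probability measures on $\mathcal V_R$, and let $\tilde w=\int w\,d\hat\pi$. In the setting of Theorem 3.4(i), with probability at least $1-\delta$,*
$$
\|f_{\tilde w}-f^*\|_n^2\le\min_{w\in\mathcal V_R}\|f_w-f^*\|_n^2+\frac{2\sigma^2}{n}\,q_\kappa(\delta/\beta).
$$

The estimator $\tilde w$ need not lie on the variety. These three results are proved in Appendix E.

## 4 On the Gaussian Supremum over an Affine Variety

Let $b_0(X)$ be the number of connected components of $X$, and let $\chi_0=0$.

**Theorem 4.1 (Section Inequality).** *Let $A$ be a compact semialgebraic subset of the unit sphere of $\mathbb R^N$, where $N\ge2$. Let $g,h_1,h_2,\dots$ be independent standard Gaussian vectors, and put $\beta_j=\mathbb E\,b_0(A\cap h_1^\perp\cap\dots\cap h_j^\perp)$. For every $t>0$,*
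$$
\mathbb E\,b_0\{u\in A:\langle g,u\rangle\ge t\}\le\sum_{j=0}^{N-1}\frac{\beta_j+\beta_{j+1}}2\Big(\Pr(\chi_{j+1}\ge t)-\Pr(\chi_j\ge t)\Big).\tag{3}
$$
*In particular, the right side bounds $\Pr(\max_{u\in A}\langle g,u\rangle\ge t)$.*

*Proof Sketch.* We tilt the half-space $\{\langle g+\tau h,\cdot\rangle\ge\rho\}$ by varying $\tau$. Its intersection with $A$ grows on one side of $h^\perp$, shrinks on the other, and stays fixed within $h^\perp$. Supermodularity of $b_0$ bounds the net loss of components on the growing side in terms of the fixed part. Averaging gives an Abel-type integral inequality, which can be inverted by a positive kernel. Each section then adds one degree of freedom. Appendix C has the details. ∎

Equality holds in (3) for a closed hemisphere of any great subsphere. For an arc of length $\ell$, we have $\beta_0=1$ and $\beta_1=\ell/\pi$. The right side becomes $\Pr(g_1\ge t)+\frac{\ell}{2\pi}e^{-t^2/2}$, the Gaussian form of Naiman's bound.

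**Corollary 4.2.** *Let $S\subset\mathbb R^d$ be a nonempty $(\beta,k)$-regular set, $T:\mathbb R^d\to\mathbb R^n$ a linear map, and $c\in\mathbb R^n$. For a standard Gaussian vector $g$, put*
$$
U_c=\sup_{\theta\in TS\setminus\{c\}}\frac{\langle g,\theta-c\rangle_+}{|\theta-c|},\qquad \sup\emptyset=0 .
$$
*Then, for all $t,s,\lambda>0$,*
$$
\Pr(U_c>t)\le\beta\Pr(\chi_{k+1}>t),\tag{4}
$$
$$
\mathbb E\sup_{\theta\in TS}\exp\Big(s\langle g,\theta-c\rangle-\frac{s^2+\lambda}2|\theta-c|^2\Big)\le\beta\Big(1+\frac{s^2}\lambda\Big)^{(k+1)/2}.\tag{5}
$$

The set $S$ may be unbounded, $T$ need not be injective, and $c$ may be a singular point of $TS$.

## 5 Example: The Discrete Bernoulli Equation

The lower bounds of Section 3.3 use varieties built for the purpose. The term $\log\beta$ is also unavoidable for a standard scheme. Consider the Euler discretization
$$
\frac{w_{\tau+1}-w_\tau}{h}+Pw_\tau-Qw_\tau^2=0,\qquad\tau=1,\dots,d-1,
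$$
with the piecewise constant basis and $n/d$ observations in each cell. Then $\Phi^\top\Phi=\eta nI$ with $\eta=1/d$. For $Q\neq0$, the variety is a polynomial curve of degree $2^{d-1}$, so it is $(2^{d-1},1)$-regular.

**Proposition 5.1.** *Let $d\ge32$, $a^2=\sigma^2/(32\eta n)$ with $a>0$, $hP=-4$, $hQ=-5/a$ and $R\ge a\sqrt d$. For a universal constant $c>0$, every estimator satisfies $\sup_{w^*\in\mathcal V_R}\mathbb E|\tilde w-w^*|^2\ge c\,\sigma^2d/(\eta n)$.*

Although $d_{\mathcal V}=1$, this is the order of the risk with no constraint at all. The coefficients make the scheme chaotic, a known obstacle to denoising (Lalley, 1999). The proposition makes no claim about stable discretizations.

## 6 Conclusion

We obtained the worst-case error of PILR on regular varieties with its exact leading constant, and the worst-case minimax risk up to an additive error $O(d_{\mathcal V}+\sqrt{L\log(2+L)})$. Neither depends on the number of parameters except through $d_{\mathcal V}$ and $\beta$. Two questions remain open. We have not determined the leading minimax constant when $\log\beta=O(d_{\mathcal V})$. For $1+\log\beta=o(d_{\mathcal V})$, our bounds place $\mathfrak R/d_{\mathcal V}$ between $1$ and $2+o(1)$. We also do not know whether the logarithm of $n$ in Theorem 3.4(iii) is necessary.

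## A Notation

| Symbol | Description |
|---|---|
| $\kappa,\ L$ | $d_{\mathcal V}+1$ and $\log\beta$ |
| $Z,Z_1,Z_2,\dots$ | Independent standard normal variables |
| $\chi_j$ | $(Z_1^2+\dots+Z_j^2)^{1/2}$ |
| $q_\kappa(p)$ | The number with $\Pr(\chi_\kappa^2>q_\kappa(p))=p$ |
| $\varphi_N,\ \varphi$ | Standard Gaussian densities on $\mathbb R^N$ and $\mathbb R$ |
| $b_0(X)$ | Number of connected components of $X$ |
| $\Theta$ | The normalized model $\Phi\mathcal V_R/\sigma$ |

## B Mathematical Background

We use the following standard facts. For (B1)–(B3), see Bochnak et al. (1998, Chapters 2 and 9). For transverse intersections and (B4), see Goresky and MacPherson (1988, Part I). Connected components of semialgebraic sets are path-connected.

**(B1) Hardt triviality.** Let $X\subset Y$ be semialgebraic sets and let $Y\to\mathbb R^m$ be a continuous semialgebraic map. There is a finite semialgebraic partition of $\mathbb R^m$ such that, over each piece $U$, the pair $(Y,X)$ is fibrewise homeomorphic to a product $U\times(F,F')$. In particular, $b_0$ is bounded and measurable in any semialgebraic family.

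**(B2) Sard's theorem.** For a smooth semialgebraic map, the set where the differential has rank at most $r$ has an image of dimension at most $r$.

**(B3) Stratifications.** A compact semialgebraic set $A$ has a finite Whitney stratification into smooth semialgebraic manifolds. Call $u\in A$ *critical* for a vector $v$ if $v$ is normal to the stratum at $u$, and then call $\langle v,u\rangle$ a *critical value* of $v$. The set of critical pairs $(u,v)$ is closed, by Whitney's condition (a). By (B1) and (B2), the number of critical values is bounded uniformly in $v$. If $0$ is not a critical value of $h$, then splitting the strata by the sign of $\langle h,\cdot\rangle$ gives another Whitney stratification.

**(B4) Thom's first isotopy lemma.** Let $X$ be compact and Whitney stratified. Let $(v_\tau,s_\tau)$ be a smooth path on an open interval such that $s_\tau$ is never a critical value of $v_\tau$. Then the sets $E_\tau=\{u\in X:\langle v_\tau,u\rangle\ge s_\tau\}$ form a trivial bundle $E$ over the interval, so $b_0(E_\tau)$ is constant.

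If the family is also monotone, each inclusion $E_\tau\subset E_{\tau'}$ is bijective on components. Indeed, the maps $u\mapsto(u,\tau)$ and $u\mapsto(u,\tau')$ from $E_\tau$ to $E$ are homotopic, and the inclusion of each fibre in $E$ is a homotopy equivalence.

**(B5) Supermodularity.** Compact semialgebraic sets satisfy
$$
b_0(X)+b_0(Y)\le b_0(X\cup Y)+b_0(X\cap Y).
$$
To see this, form the bipartite graph whose vertices are the components of $X$ and of $Y$, with one edge for each component of $X\cap Y$. It has $b_0(X\cup Y)$ components, and this is at least the number of vertices minus the number of edges.

## C Proof for Theorem 4.1 and Corollary 4.2

*Proof of Theorem 4.1.* For $s\ge0$, write $F_A(s)=\mathbb E\,b_0\{u\in A:\langle g,u\rangle\ge s\}$. Fix a stratification as in (B3).

**Step 1: We describe where the number of components changes.** Let $X$ be a stratum and $s\in\mathbb R$. Since $X$ lies in the unit sphere, each $u\in X$ is a nonzero normal vector to $X$ at $u$. Hence
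$$
\mathcal N_X(s)=\{(u,v):u\in X,\ v\perp T_uX,\ \langle v,u\rangle=s\}
$$
is a smooth semialgebraic manifold of dimension $N-1$. A fixed $s$ is therefore a critical value only for a null set of vectors $v$.

Let $\Sigma$ be the set of vectors having $1$ as a critical value. It is closed and semialgebraic, of dimension at most $N-1$. By (B2), there is a closed semialgebraic set $\Sigma'\subset\Sigma$ of dimension at most $N-2$ such that $\Sigma_0=\Sigma\setminus\Sigma'$ is a smooth hypersurface, above which every projection $\mathcal N_X(1)\to\mathbb R^N$, $(u,v)\mapsto v$, has rank $N-1$.

Take $(u,v)\in\mathcal N_X(1)$ with $v\in\Sigma_0$. Differentiating $\langle v,u\rangle=1$ along $\mathcal N_X(1)$ gives $\langle\dot v,u\rangle=-\langle v,\dot u\rangle=0$. So $u$ is a unit normal to $\Sigma_0$ at $v$, and its sign is fixed by $\langle v,u\rangle=1$. Thus $v$ has exactly one critical point of value $1$, which we denote by $u(v)$.

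The function $\nu(v)=b_0\{u\in A:\langle v,u\rangle\ge1\}$ is bounded by (B1) and locally constant off $\Sigma$ by (B4). Let $J(v)$ be its jump on crossing $\Sigma_0$ at $v$ towards the side to which $u(v)$ points.

For almost every $g$, neither $0$ nor $t$ is a critical value, and the ray $\{g/s:s>0\}$ avoids $\Sigma'$. As $s$ decreases, $g/s$ crosses $\Sigma_0$ towards the side of $u(v)$, because $\langle v,u(v)\rangle>0$. Hence
$$
F_A(0)-F_A(t)=\mathbb E\sum_{0<s<t:\ g/s\in\Sigma_0}J(g/s).
$$
The map $(s,v)\mapsto sv$ on $(0,t)\times\Sigma_0$ has Jacobian $s^{N-1}\langle v,u(v)\rangle=s^{N-1}$. With $dv$ denoting surface measure, the area formula gives
$$
F_A(0)-F_A(t)=\int_0^tD(s)\,ds,\qquad D(s)=s^{N-1}\int_{\Sigma_0}J(v)\,\varphi_N(sv)\,dv.\tag{6}
$$
The double integral converges absolutely, because $J$ and the number of critical values are bounded.

**Step 2: We prove a deterministic inequality along a line.** Fix $\rho>0$ and put $v_\tau=(g+\tau h)/\rho$. Almost every pair $(g,h)$ has three properties:

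- (a) $0$ is not a critical value of $h$ on $A$.
- (b) $\rho$ is not a critical value of $g$ on $A\cap h^\perp$.
- (c) The line $\{v_\tau:\tau\in\mathbb R\}$ avoids $\Sigma'$.

Call $\tau$ a *crossing* if $v_\tau\in\Sigma$. At a crossing, $\langle h,u(v_\tau)\rangle\neq0$, since otherwise $u(v_\tau)$ would contradict (b). Crossings are thus transversal, hence isolated, and by (B1) their number is uniformly bounded. Call a crossing positive or negative according to the sign of $\langle h,u(v_\tau)\rangle$. Define
$$
A^\pm=\{u\in A:\pm\langle h,u\rangle\ge0\},\qquad K_\tau=\{u\in A:\langle v_\tau,u\rangle\ge1\},
$$
$$
K_\tau^\pm=K_\tau\cap A^\pm,\qquad K^0=\{u\in A\cap h^\perp:\langle g,u\rangle\ge\rho\}.
$$
The sets $K_\tau^+$ increase with $\tau$, the sets $K_\tau^-$ decrease, and $K_\tau^+\cap K_{\tau'}^-=K^0$ for all $\tau,\tau'$. By (b) and the uniqueness of $u(v)$, fact (B4) applies to $K_\tau^+$ on intervals without positive crossings. Likewise it applies to $K_\tau^-$ on intervals without negative crossings.

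Let $\tau$ be a positive crossing, and choose $\tau_-<\tau<\tau_+$ so that $[\tau_-,\tau_+]$ contains no other crossing. Put $Y=K^+_{\tau_-}\cup K^-_{\tau_+}\subset K_{\tau_-}$. By (B4), every component of $K^-_{\tau_-}$ meets $K^-_{\tau_+}$. So every component of $K_{\tau_-}$ meets $Y$, and $b_0(Y)\ge b_0(K_{\tau_-})$. Also,
$$
K^+_{\tau_+}\cup Y=K_{\tau_+},\qquad K^+_{\tau_+}\cap Y=K^+_{\tau_-}.
$$
By (B5),
$$
J(v_\tau)=b_0(K_{\tau_+})-b_0(K_{\tau_-})\ge b_0(K^+_{\tau_+})-b_0(K^+_{\tau_-}).
$$

The right side telescopes over the positive crossings, so it remains to examine the two ends. By (a), every component of $A^+$ contains a point with $\langle h,u\rangle>0$. That point lies in $K^+_\tau$ for large $\tau$, and then $b_0(K_\tau^+)\ge b_0(A^+)$. If $\tau$ precedes all crossings, each component of $K_\tau^+$ meets $K^+_{\tau'}$ for all $\tau'<\tau$. By compactness it meets $\bigcap_{\tau'}K^+_{\tau'}=K^0$, and so $b_0(K_\tau^+)\le b_0(K^0)$. We conclude that
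$$
\sum_{\text{positive crossings }\tau}J(v_\tau)\ge b_0(A^+)-b_0(K^0).\tag{7}
$$

**Step 3: We average over independent Gaussian $g$ and $h$.** For fixed $h$, the map $(\tau,v)\mapsto g=\rho v-\tau h$ has Jacobian $\rho^{N-1}|\langle h,u(v)\rangle|$. The left side of (7) therefore has expectation
$$
\rho^{N-1}\int_{\mathbb R}\int_{\Sigma_0}J(v)\,\mathbb E_h\big[\varphi_N(\rho v-\tau h)\,\langle h,u(v)\rangle_+\big]\,dv\,d\tau .
$$
This converges absolutely because the number of crossings is bounded.

Put $\tau=\tan\alpha$ and $c=\cos\alpha$. Completing the square gives
$$
\varphi_N(x-\tau h)\,\varphi_N(h)=\varphi_N(cx)\,\varphi_N\big((h-c^2\tau x)/c\big).
$$
Take $x=\rho v$. Since $|u(v)|=1$ and $\langle v,u(v)\rangle=1$, the inner expectation equals $c^{N+1}\varphi_N(c\rho v)\,\mathbb E(Z+\rho\sin\alpha)_+$. Using $d\tau=d\alpha/c^2$ and pairing $\alpha$ with $-\alpha$, the whole expression becomes
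$$
\int_0^{\pi/2}D(\rho\cos\alpha)\,\mathbb E|Z+\rho\sin\alpha|\,d\alpha .
$$
After the substitution $s=\rho\cos\alpha$, inequality (7) yields
$$
\int_0^\rho D(s)\,\omega\big(\sqrt{\rho^2-s^2}\big)\,ds\ge F_A(0)-\mathbb E F_{A\cap h^\perp}(\rho),\tag{8}
$$
where
$$
\omega(y)=\frac{\mathbb E|Z+y|}{y}=\frac{2\varphi(y)}y+\Pr(|Z|<y).
$$

**Step 4: We invert the kernel.** For every $y>0$,
$$
\int_{-y}^y\varphi(z)\,\omega\big(\sqrt{y^2-z^2}\big)\,dz=\frac{e^{-y^2/2}}\pi\int_{-y}^y\frac{dz}{\sqrt{y^2-z^2}}+\Pr(\chi_2<y)=1.
$$
Set $\rho=\sqrt{t^2-z^2}$ in (8) and integrate against $\varphi(z)$ over $|z|<t$. Fubini's theorem applies because $\omega\ge0$ and (6) converges absolutely. By the last identity with $y=\sqrt{t^2-s^2}$, the left side becomes $\int_0^tD=F_A(0)-F_A(t)$. Rearranging,
$$
F_A(t)\le F_A(0)\Pr(|Z|\ge t)+\mathbb E\Big[F_{A\cap h^\perp}\big(\sqrt{t^2-Z^2}\big);\ |Z|<t\Big].\tag{9}
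$$

**Step 5: We iterate.** Let $F_j=\mathbb EF_{A\cap h_1^\perp\cap\dots\cap h_j^\perp}$ and
$$
G_j=\mathbb E\Big[F_j\big(\sqrt{t^2-\chi_j^2}\big);\ \chi_j<t\Big].
$$
Each section is a compact semialgebraic subset of the sphere, so (9) applies to it. This gives
$$
G_j\le F_j(0)\Pr(\chi_j<t\le\chi_{j+1})+G_{j+1}.
$$
Applying (B5) to the two closed halves of a section cut by $g^\perp$, and using symmetry, gives $2F_j(0)\le\beta_j+\beta_{j+1}$. Since $G_0=F_A(t)$ and $G_N=0$, summing over $j$ proves (3). ∎

*Proof of Corollary 4.2.* For $\epsilon>0$, consider the injective linear map
$$
\Lambda(w,w_0)=(Tw-w_0c,\ \epsilon w,\ \epsilon w_0)\in\mathbb R^{n+d+1}.
$$
Let $B_\epsilon=\{\Lambda(w,1)/|\Lambda(w,1)|:w\in S\}$, and let $A_\epsilon$ be its closure.

Let $H$ be a standard Gaussian matrix with $j$ rows. The matrix $H\Lambda$ has a density. Hence $\{w:H\Lambda(w,1)=0\}$ is an affine subspace of codimension $j$ with an absolutely continuous law if $j\le d$, and is almost surely empty if $j>d$. The set $B_\epsilon\cap\ker H$ is a continuous image of the intersection of this subspace with $S$. Almost surely, it has at most $\beta$ components if $j\le k$ and is empty if $j>k$.

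The same holds for $A_\epsilon$. Indeed, $X=\{(H,u):u\in B_\epsilon,\ Hu=0\}$ is dense in $Y=\{(H,u):u\in A_\epsilon,\ Hu=0\}$: if $u_i\to u$, take $H_i=H(I-u_iu_i^\top)$. Apply (B1) to the projection onto $H$. The interiors of the pieces have full measure, and over each of them the product structure forces $B_\epsilon\cap\ker H$ to be dense in $A_\epsilon\cap\ker H$. Taking a closure does not increase $b_0$.

Thus $A_\epsilon$ has $\beta_j\le\beta$ for $j\le k$ and $\beta_j=0$ for $j>k$. Extend $g$ to a standard Gaussian vector $\bar g$ in $\mathbb R^{n+d+1}$. By (3),
$$
\Pr\Big(\max_{u\in A_\epsilon}\langle\bar g,u\rangle\ge t\Big)\le\beta\Pr(\chi_{k+1}\ge t).
$$
If $U_c>t$, the event on the left occurs for all sufficiently small $\epsilon$. Fatou's lemma gives (4).

Integrating (4) yields, for $0<a<1$,
$$
\mathbb Ee^{aU_c^2/2}\le1+\beta\big((1-a)^{-(k+1)/2}-1\big)\le\beta(1-a)^{-(k+1)/2}.
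$$
The exponent in (5) is at most $aU_c^2/2$ with $a=s^2/(s^2+\lambda)$, which proves (5). ∎

## D Proof for Theorem 3.4

Put $g=\varepsilon/\sigma$, $\mu=(f^*(x_i)/\sigma)_{i\le n}$ and $\hat\theta=\Phi\hat w/\sigma$. We apply Corollary 4.2 with $T=\Phi/\sigma$, taking for $S$ whichever of $\mathcal V$ and $\mathcal V_R$ is regular. In both cases $\Theta\subset TS$.

**Step 1: Parts (i) and (ii).** Let $c$ be a point of $\Theta$ nearest to $\mu$. Expanding $|\mu+g-\hat\theta|^2\le|\mu+g-c|^2$ gives
$$
|\hat\theta-\mu|^2-|c-\mu|^2\le2\langle g,\hat\theta-c\rangle\le2U_c\big(|\hat\theta-\mu|+|c-\mu|\big).
$$
Hence $|\hat\theta-\mu|\le|c-\mu|+2U_c$. By (4), $U_c^2\le q_\kappa(\delta/\beta)$ with probability at least $1-\delta$, which proves (i).

In the well-specified model $c=\mu$, and Assumption 3.2 gives the first inequality in (2). The second follows from the Gaussian concentration bound $\Pr(\chi_\kappa>\sqrt\kappa+s)\le e^{-s^2/2}$.

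**Step 2: Part (iii).** Let $\varrho=\sqrt nMR/\sigma$, so that $|\theta|\le\varrho$ on $\Theta$. For any $w^*$, the vector $\Delta=\Phi(\hat w(w^*)-w^*)/\sigma$ satisfies $|\Delta|^2\le2\langle g,\Delta\rangle$. Therefore
$$
\tfrac18|\Delta|^2\le\tfrac12\langle g,\Delta\rangle-\tfrac18|\Delta|^2 .
$$

The next computation is a special case of the comparison theorem of Mourtada (2023). Let $g'$ be an independent copy of $g$. The vectors $g_\pm=(g'\pm g)/\sqrt2$ are independent and standard Gaussian. For $\theta,\theta'\in\Theta$, the parallelogram law gives
$$
e^{\frac12\langle g,\theta'-\theta\rangle-\frac18|\theta'-\theta|^2}=\mathbb E_{g'}\Big[e^{\langle g_+,\theta'\rangle/\sqrt2-|\theta'|^2/4}\;e^{\langle g_-,\theta\rangle/\sqrt2-|\theta|^2/4}\Big].
$$
Taking suprema and expectations,
$$
\mathbb E\sup_{w^*}e^{|\Delta|^2/8}\le\Big(\mathbb E\sup_{\theta\in\Theta}e^{\langle g,\theta\rangle/\sqrt2-|\theta|^2/4}\Big)^2\le e^\kappa\beta^2\Big(1+\frac{\varrho^2}{2\kappa}\Big)^{\kappa}.
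$$
The last step uses (5) with $c=0$, $s^2=1/2$ and $\lambda=\kappa/\varrho^2$, together with $\lambda|\theta|^2\le\kappa$. Markov's inequality and Assumption 3.2 give the first assertion.

For the second, put $B=\kappa+\log(\beta^2/\delta)$. We always have $|\Delta|^2\le4\varrho^2$, and $\log(1+x)\le\sqrt x$. On the same event,
$$
|\Delta|^2\le8\varrho\sqrt\kappa+\min\{4\varrho^2,8B\}\le14\varrho\sqrt B .
$$
Multiplying by $\sigma^2/(\eta n)$ completes the proof. ∎

## E Proofs for Section 3.3 and Section 5

Any real variety, together with any design matrix, arises from a PILR problem. Write the variety as $\{P=0\}$ for a single polynomial $P$. Take $\mathscr D[f]=P(f,f',\dots,f^{(d-1)})$, one collocation point at $0$, and distinct nonzero inputs $x_i$. Hermite interpolation provides a basis with $\phi_j^{(l-1)}(0)=\mathbf 1\{j=l\}$ for $l\le d$ and with prescribed values $\phi_j(x_i)$.

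If $\Phi^\top\Phi=\eta nI$ and the weights are measured in units of $\sigma/\sqrt{\eta n}$, the problem is equivalent to observing $z=w^*+g$ with $g$ standard Gaussian in $\mathbb R^d$. PILR is then the projection of $z$ onto $\mathcal V_R$. We use this form for the lower bounds of Section 3.3.

### E.1 Proof for Proposition 3.5

Let $m=\lfloor\beta/2\rfloor$ and $t=\sqrt{q_\kappa(p)}$. Split $\mathbb R^{m\kappa}$ into orthogonal subspaces $E_1,\dots,E_m$ of dimension $\kappa$. Let $\mathcal V=\mathcal V_R$ consist of the origin and the centered sphere of radius $2t$ in each $E_i$.

This variety has dimension $d_{\mathcal V}$ and $m+1\le\beta$ components. Almost every proper affine subspace misses the origin and meets each sphere in at most two components. So $\mathcal V$ is $(\beta,d_{\mathcal V})$-regular.

Take $w^*=0$, and let $z_i$ be the component of $z$ in $E_i$. The $i$-th sphere is closer to $z$ than the origin exactly when $|z_i|>t$. These events are independent and have probability $p$. If one of them occurs, the error is $2t$, and otherwise it is almost surely zero. This proves the formula.

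For even $\beta$, $\delta\le1/4$ and $p=4\delta/\beta$, the probability is at least $1-e^{-2\delta}>\delta$. Since $p\le1/2$, Gaussian isoperimetry gives $\Pr(\chi_\kappa>t+2)\le e^{-2}p\le\delta/\beta$, which is the last claim. ∎

### E.2 Proof for Theorem 3.6

**Step 1: An information bound.** Let $\theta$ have any law on $\Theta$, and let $s,\lambda>0$ and $c=\mathbb E\theta$. Consider the probability density
$$
Q(y)=W^{-1}\sup_{\theta'\in\Theta}\varphi_n(y-s\theta')\,e^{-\lambda|\theta'-c|^2/2}.
$$
Substituting $y=sc+g$ and using (5) shows that $W\le\beta(1+s^2/\lambda)^{\kappa/2}$. For $Y=s\theta+g$, the mutual information is at most $\mathbb E\log(\varphi_n(Y-s\theta)/Q(Y))$. Hence
$$
2I(\theta;Y)\le2L+\kappa\log(1+s^2/\lambda)+\lambda\,\mathbb E|\theta-\mathbb E\theta|^2.\tag{10}
$$

**Step 2: The upper bound.** Since $\Phi^\top\Phi\succeq\eta nI$, it suffices to bound the minimax risk of estimating $\theta\in\Theta$ from $\theta+g$. As $\Theta$ is compact, this equals the supremum of the Bayes risks (Wald, 1950).

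Fix a prior. Let $Y_\gamma=\gamma\theta+B_\gamma$, where $B$ is an independent standard Brownian motion, and let $m(\gamma)=\mathbb E|\theta-\mathbb E[\theta\mid Y_\gamma]|^2$. This function is bounded, continuous and nonincreasing, and the Bayes risk is $r=m(1)$. The I-MMSE identity (Guo et al., 2005) states that $2I(\theta;Y_\gamma)=\int_0^\gamma m$.

We may assume $r>\kappa$. Let $a$ be the largest $\gamma\in[0,1]$ with $\gamma m(\gamma)\le\kappa$. Then $am(a)=\kappa$ and $0<a\le\kappa/r$. On $[a,1]$ we have $m(\gamma)\ge\max\{\kappa/\gamma,r\}$, so
$$
\int_a^1m\ge\kappa\log\frac{\kappa}{ra}+r-\kappa .
$$
Because $Y_1$ is sufficient for $\theta$ given $(Y_a,Y_1)$, this integral also equals $2I(\theta;Y_1-Y_a\mid Y_a)$. Apply (10) to the posterior law given $Y_a$, with $s^2=1-a$ and $\lambda=a$, and average over $Y_a$. This gives
$$
\int_a^1m\le2L+\kappa\log\frac1a+\kappa .
$$

The terms in $a$ cancel. With $x=r/\kappa$ and $T=2+2L/\kappa$, we obtain $x-\log x\le T$. Since $\log x\le x/2$, we have $x\le2T$, and hence $x\le T+\log2T$. Therefore
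$$
r\le2L+\kappa\log(1+L/\kappa)+(2+\log4)\kappa .
$$
This proves the explicit upper bound. It also gives the upper half of the expansion, because $\kappa\log(1+L/\kappa)\le d_{\mathcal V}\log(1+L/d_{\mathcal V})+\log(1+L)$.

**Step 3: The lower bound.** Write $k=d_{\mathcal V}$ and $H=2L+k\log(1+L/k)$, so that $2L\le H\le3L$. A $k$-dimensional subspace with $R\to\infty$ gives $\mathfrak R\ge k$. If $L$ is bounded or $k>L/4$, then $H=O(k)$ and nothing more is needed. Assume therefore that $L$ is large and $k\le L/4$.

We use a block version of the spike priors of sparse estimation (Donoho et al., 1992). Let $\mathcal V$ be the union of $\beta$ orthogonal $k$-dimensional subspaces $E_1,\dots,E_\beta$. It is $(\beta,k)$-regular. Put
$$
x=H-k-6\log L,\qquad r=\big(\sqrt x-\sqrt{2\log L}\big)^2-k .
$$
For large $L$, we have $L+k\le x\le3L$ and $0<r\le3L$. Also $r\ge H-O(k+\sqrt{L\log L})$.

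Take $R\ge\sqrt r$. Draw an index $J$ uniformly, and then draw $w^*$ uniformly from the sphere of radius $\sqrt r$ in $E_J$. Let $p_j$ be the posterior probability that $J=j$. By orthogonality, $|\mathbb E[w^*\mid z]|^2\le r\sum_jp_j^2$. Since $\mathbb E\sum_jp_j^2=\mathbb Ep_J$, the Bayes risk is at least $r(1-\mathbb Ep_J)$.

Let $p=\Pr(\chi_k^2\ge x)$. Integrating the chi-square density over $[x,x+2]$ and using $\Gamma(k/2)\le2k^{k/2}$ gives
$$
\beta p\ge\frac{e^{L-x/2}\,(x/2k)^{k/2}}{e(x+2)}\ge\frac{(e/2)^{k/2}L^3}{e(3L+2)}\ge L .
$$

The weights $p_j$ are proportional to one increasing function of $|z_j|$, where $z_j$ is the component of $z$ in $E_j$. Since $\mathbb E|z_J|\le\sqrt{r+k}$, Gaussian concentration gives $\Pr(|z_J|^2>x)\le1/L$. Outside this event, $p_J\le1/(1+X)$, where $X$ counts the indices $j\ne J$ with $|z_j|^2\ge x$. The variable $X$ is binomial with parameters $(\beta-1,p)$, so $\mathbb E(1+X)^{-1}\le1/(\beta p)\le1/L$.

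Thus $\mathbb Ep_J\le2/L$, and the Bayes risk is at least $r-6$. ∎

### E.3 Proof for Proposition 3.7

A minimizer exists by weak compactness. Use the notation of Appendix D, regard $\hat\pi$ as a measure on $\Theta$ with mean $\bar\theta$, and put $Y=\mu+g$. The normalized objective at $\hat\pi$ equals $|Y-\bar\theta|^2+\frac12\int|\theta-\bar\theta|^2d\hat\pi$.

Along the segment $(1-s)\hat\pi+s\delta_c$, the objective is quadratic in $s$ with leading coefficient $\frac12|c-\bar\theta|^2$. Its derivative at $s=0$ is nonnegative. Comparing $s=0$ with $s=1$ gives
$$
|Y-\bar\theta|^2\le|Y-c|^2-\frac12\int|\theta-c|^2\,d\hat\pi .
$$
Consequently,
$$
|\bar\theta-\mu|^2-|c-\mu|^2\le\int\Big(2\langle g,\theta-c\rangle-\frac12|\theta-c|^2\Big)d\hat\pi\le2U_c^2 .
$$
The claim follows from (4). ∎

### E.4 Proof for Proposition 5.1

The recursion reads $w_{\tau+1}=5w_\tau(1-w_\tau/a)$. It maps each of the intervals
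$$
I_0=\big[0,\tfrac a2(1-5^{-1/2})\big],\qquad I_1=\big[\tfrac a2(1+5^{-1/2}),a\big]
$$
onto $[0,a]$, and these intervals are at distance $a/\sqrt5$. By choosing preimages backwards in time, we obtain for each word $\xi\in\{0,1\}^d$ a point of $\mathcal V_R$ with $w_\tau\in I_{\xi_\tau}$ for all $\tau$.

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{d/8}$ words at pairwise Hamming distance at least $d/8$. The corresponding weights have squared distances in $[a^2d/40,\ a^2d]$. Their data distributions have Kullback–Leibler divergences at most $\eta na^2d/(2\sigma^2)=d/64$.

By Fano's inequality, any test among these weights has average error probability at least
$$
1-\frac{d/64+\log2}{(d/8)\log2}\ge\frac12 .
$$
The risk of any estimator is therefore at least $\frac12\cdot\frac14\cdot\frac{a^2d}{40}=\frac{\sigma^2d}{10240\,\eta n}$. ∎
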